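# A Short Proof for Station Placement on Parallel Railway Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We want to place $k \le n$ stations on railway tracks so as to maximize the total demand of those among $n$ settlements that lie within a given Euclidean distance of a station. Kranakis, Penna, Schlude, Taylor and Widmayer solved this problem in $O(n^6)$ time for two parallel straight tracks with all settlements between them. We give a short proof of this theorem, by a reduction to a longest path in an acyclic graph. The proof needs no assumption on where the settlements lie, and it gives $O(kn^{t+1})$ time for any fixed number $t$ of parallel straight tracks. In particular, two tracks take $O(kn^3)$ time.

**Keywords:** Station placement, maximum coverage, dynamic programming.

## 1 Models and Problems

A new railway station attracts the people who live near it, and a budget limits how many stations can be built. We study this trade-off in the single radius model of Kranakis et al. [7], on $t$ parallel tracks. We take the tracks to be horizontal.

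**Input:** Disjoint horizontal closed segments (or lines) $L_1,\dots,L_t$, called *tracks*; *settlements* $p_i=(x_i,y_i)$ with *demands* $d_i\ge 0$, for $1\le i\le n$; a radius $R$; and an integer $k$ with $1\le k\le n$.

**Solution:** A set $S$ of at most $k$ points on the tracks, called *stations*.

A station *covers* the settlements at Euclidean distance at most $R$ from it. Write $\mathit{cover}(S,p_i)=1$ if some station of $S$ covers $p_i$, and $\mathit{cover}(S,p_i)=0$ otherwise. The Max Gain problem asks for a solution maximizing

$$\mathsf{gain}(S)=\sum_{i=1}^n d_i\cdot \mathit{cover}(S,p_i).$$

Extra stations never lower the gain, so asking for exactly $k$ of them makes no difference. As in [7], settlements already served by an old station are removed beforehand. Arithmetic operations on reals, including square roots, have unit cost.

Two special cases are named in [7]:

- Max Gain 1 Track: $t=1$.
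- Max Gain Inner: $t=2$, and every settlement lies between the two tracks.

### 1.1 Previous Work

The model goes back to Hamacher et al. [4], who proved NP-hardness for general networks. Kranakis et al. solve Max Gain 1 Track in $O(kn^2)$ time [7, Theorem 4]. Faster methods are known for this case; see [5, 6] and the recent study [3].

The theorem we are mainly concerned with is that Max Gain Inner can be solved in $O(n^6)$ time [7, Theorem 8]. Its proof adds stations from left to right and credits each with the settlements not covered before. With two tracks, the last station on each track does not determine which settlements these are. The proof therefore introduces a class of "essential" solutions and optimizes over it while remembering two stations per track. A lemma on intersecting circles and an exchange argument then show that the class contains an optimum.

The closest technique to ours is that of Ambühl, Erlebach, Mihalák and Nunkesser [1]. They cover all the given points in a strip, at minimum weight, by given unit disks centered outside the strip. Their dynamic program scans the *points* from left to right, keeps one disk for each side of the strip, and pays when a disk changes. Its correctness rests on how the disks appear along the boundary of their union. We borrow this scanning scheme.

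Bhattacharya et al. [2] also scan the points in this order. They decide in $O(n\log n)$ time whether $k$ centers on two parallel lines can cover *all* the points, wherever these lie. Both algorithms concern full coverage, whereas Max Gain must also choose whom to leave out. Finally, we use the classical fact that, on a line, the customers nearest to one facility are consecutive (see, e.g., [8]).

### 1.2 Our Results

In Sect. 2 we solve Max Gain on any fixed number $t$ of parallel tracks in $O(kn^{t+1})$ time. The case $t=1$ is Theorem 4 of [7]. The case $t=2$ gives Theorem 8 of [7], with a better bound and for arbitrary settlements.

Each settlement is examined once, so no demand can be counted twice. When we examine it, we only need its nearest station on each track. That station depends only on the $x$-coordinate of the settlement, whichever side of the track it is on. As a result, the proof uses no special class of solutions, no table of marginal gains, and no facts about intersections or unions of circles.

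In Sect. 3 we note that the same argument applies to other gain functions when the possible station sites are given.

## 2 Dynamic Programming

Number the settlements so that $x_1\le\dots\le x_n$.

The points of a track that cover $p_i$ form a closed interval, possibly empty. Let $C$ be the set of left endpoints of all the nonempty intervals, so $C$ has at most $n$ points on each track. As usual, *it suffices to consider solutions $S\subseteq C$*. Indeed, a station lying in no interval can be deleted. Any other station can be moved to the rightmost left endpoint of the intervals containing it, and it stays in all of them.

We define a weighted directed graph $G$. Its vertices are the triples $(i,j,A)$, where $0\le i\le n$, $0\le j\le k$, and $A\subseteq C$ has at most one point on each track. Think of $i$ as the number of settlements examined, $j$ as the number of stations paid for, and $A$ as the stations currently remembered. There are three kinds of arcs, each present whenever both of its ends are vertices:

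| Arc | From | To | Weight |
|---|---|---|---|
| *build* $s\in C\setminus A$ | $(i,j,A)$ | $(i,\,j+1,\,A\cup\{s\})$ | $0$ |
| *forget* $s\in A$ | $(i,j,A)$ | $(i,\,j,\,A\setminus\{s\})$ | $0$ |
| *examine* $p_i$ | $(i-1,j,A)$ | $(i,j,A)$ | $d_i\cdot\mathit{cover}(A,p_i)$ |

The graph is acyclic, because $i+2j-|A|$ grows by one along every arc. By a *path* we mean a directed path in $G$ that starts at $(0,0,\emptyset)$.

**Lemma 1** *The stations built along a path of weight $w$ form a solution $S$ with $\mathsf{gain}(S)\ge w$.*

PROOF. The path has at most $k$ build arcs, so $|S|\le k$. Each $p_i$ is examined at most once, and with a set $A\subseteq S$. Hence it contributes at most $d_i\cdot\mathit{cover}(S,p_i)$ to $w$. □

A path may forget a station and later pay for it again. The next lemma shows that this is never necessary.

**Lemma 2** *For every solution $S\subseteq C$ there is a path of weight $\mathsf{gain}(S)$.*

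PROOF. On each track that meets $S$, take the station of $S$ nearest to $p_i$, choosing the left one in case of a tie. Let $A_i$ be the set of these stations. If a station of $S$ covers $p_i$, then so does the nearest one on the same track. Thus

$$\mathit{cover}(A_i,p_i)=\mathit{cover}(S,p_i). \tag{1}$$

Let $s\in S$ have $x$-coordinate $u$. Let $u^-<u<u^+$ be the $x$-coordinates of the neighboring stations of $S$ on its track, with $u^-=-\infty$ or $u^+=+\infty$ if a neighbor is missing. Since the track is horizontal, its station nearest to $p_i$ is the one whose $x$-coordinate is nearest to $x_i$. Therefore

$$s\in A_i\iff \frac{u^-+u}{2}<x_i\le\frac{u+u^+}{2}.$$

As the $x_i$ are sorted, the indices $i$ with $s\in A_i$ are consecutive.

Put $A_0=\emptyset$. For $i=1,\dots,n$ in turn, forget the stations of $A_{i-1}\setminus A_i$, then build those of $A_i\setminus A_{i-1}$, then examine $p_i$. During step $i$ the remembered set is always a subset of $A_{i-1}$ or of $A_i$, so it has at most one point per track. By consecutiveness, each station of $S$ is built at most once, so $j$ never exceeds $k$. These moves therefore form a path, and by Eq. 1 its weight is $\mathsf{gain}(S)$. □

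**Theorem 3** *For every fixed $t\ge1$, Max Gain on $t$ parallel tracks can be solved in $O(kn^{t+1})$ time, wherever the settlements lie.*

PROOF. By Lemma 2, a heaviest path weighs at least the optimal gain. By Lemma 1, the stations it builds then form an optimal solution.

Encode $A$ as a $t$-tuple over $\{0,\dots,n\}$, with $0$ meaning that no station is remembered on that track. Then $G$ has at most $(k+1)(n+1)^{t+1}$ vertices. Each vertex has at most one outgoing examine arc, at most $t$ outgoing forget arcs, and at most $t$ *incoming* build arcs. These arcs and their weights can be listed in constant time per vertex. So $G$ has size $O(kn^{t+1})$, and this bound also covers the time to sort the settlements and construct $C$ and $G$. Since $G$ is acyclic, one pass in topological order finds a heaviest path in linear time. □

**Corollary 4** ([7, Theorems 4 and 8]) *Max Gain 1 Track can be solved in $O(kn^2)$ time. Max Gain Inner can be solved in $O(kn^3)$ time, which is $O(n^4)$ and so within $O(n^6)$.*

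PROOF. Take $t=1$ and $t=2$ in Theorem 3, and recall that $k\le n$. □

In [7] the single track problem is also phrased for arbitrary weighted intervals $[x_i-r_i,\,x_i+r_i]$ on a line. This is the same problem: take the $x$-axis as the track, $R=\max_i r_i$, and $p_i=\big(x_i,\sqrt{R^2-r_i^2}\,\big)$.

## 3 Other Gain Functions

The proof of Theorem 3 is complete, but it shows slightly more. Let $\delta(p_i,S)$ be the distance from $p_i$ to the nearest station of $S$, with $\delta(p_i,\emptyset)=\infty$. Let $\alpha_1,\dots,\alpha_n\colon[0,\infty]\to[0,\infty)$ be nonincreasing functions, each computable in constant time.

**Theorem 5** *Fix $t\ge1$, and let $C$ be a given set of sites with at most $m\ge1$ on each of $t$ parallel tracks. A set $S\subseteq C$ of at most $k$ sites maximizing $\sum_i\alpha_i(\delta(p_i,S))$ can be found in $O(n\log n+knm^t)$ time.*

PROOF. Give each arc examining $p_i$ the weight $\alpha_i(\delta(p_i,A))$. Lemma 1 still holds, because $A\subseteq S$ implies $\delta(p_i,A)\ge\delta(p_i,S)$. Lemma 2 holds with $\delta(p_i,A_i)=\delta(p_i,S)$ in place of Eq. 1. The graph now has size $O(knm^t)$. □

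## 4 Open Problems

Our argument does not settle the following questions.

- Can Max Gain on two parallel tracks be solved in $O(kn^2)$ time?
- Kranakis et al. also study a variant that prescribes a minimum distance between consecutive stations [7, Sect. 3.1]. We have not treated it, and moving stations into $C$ may violate that constraint. Does the bound of Theorem 3 hold for every prescribed distance?
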